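# Sharp Thresholds for Principal Components Under Information Diffusion with a Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A=\mathbf L_0+\mathbf S_0\in\mathbb R^{d\times d}$, where $\mathbf L_0$ has fixed rank and fixed eigenvalues and $\mathbf S_0$ is drawn from the Gaussian orthogonal ensemble (GOE). One observes $\mathbf y_j=f(\mathbf A)\mathbf x_j$, $j\le n$, where $f$ is a fixed unknown nonconstant polynomial and the $\mathbf x_j$ are white Gaussian inputs.

Suppose that $n/d$ has a positive finite limit and that $f$ does not vanish at the limiting outliers of $\mathbf A$. We compute the exact limiting minimax risk for the principal subspace of $\mathbf L_0$, and attain it without knowledge of $f$. Each component has an explicit critical sample ratio. In rank one, away from boundary cases, this ratio is also the sharp threshold for detecting the component by any test.

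The detection result comes from a theorem on Gaussian spiked covariance models with non-white noise and unknown eigenvectors. If the population eigenvalues are bounded away from zero and the limiting sample spectrum is connected, then strictly subcritical spikes cannot be detected consistently.

Finally, suppose that $f^2$ sends a rank-one outlier into the image of the bulk, and that its strength is known only up to an interval. Then even the exact covariance $f(\mathbf A)^2$ allows neither consistent detection nor nontrivial estimation. The reason is that a point inserted at random into the bulk of a GOE spectrum can be neither consistently detected nor located.

## 1 Introduction

Consider a symmetric matrix made of a low rank part and a perturbation,
$$\mathbf A=\mathbf L_0+\mathbf S_0\in\mathbb R^{d\times d}.\tag{1.1}$$
The matrix is hidden, and the data are
$$\mathbf y_j=f(\mathbf A)\mathbf x_j,\qquad j=1,\dots,n.\tag{1.2}$$
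Here the $\mathbf x_j\sim\mathcal N(0,\mathbf I_d)$ are independent and unobserved, and $f$ is an unknown polynomial. This is the usual description of stationary signals on a network (Segarra et al., 2017). Estimating a principal subspace from such signals is the main step of blind community detection (Wai et al., 2020; Schaub et al., 2020).

Zhou et al. (2021) posed the problem in the form (1.1)–(1.2). They bounded the error of principal component analysis (PCA) for a strong positive semidefinite $\mathbf L_0$ and a restricted class of filters. Their bound stops improving once $n$ exceeds $d$. They had no lower bound for random perturbations, but their simulations, some with Gaussian $\mathbf S_0$, suggested that this floor is real. They also gave a sufficient condition for recovering the rank, and an example of a filter that appears to destroy a component.

This leaves three questions. What is the smallest error of any estimator? When can any test tell that a component is present? Which filters destroy a component however many signals are collected? We address all three for Gaussian $\mathbf S_0$.

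The difficulty is that the covariance $f(\mathbf A)^2$ has a non-white bulk with unknown eigenvectors. Both hypotheses of the detection problem are then mixtures over the whole orthogonal group, and the usual second moment calculation is unavailable.

Our first idea avoids the likelihood. We split a small Brownian component off the data and use it to couple the singular values under the two hypotheses. Eigenvalue repulsion spreads their difference so evenly that the remaining noise hides it. Our second idea concerns infinite samples. A filter can make an outlier look like one extra point inside the GOE bulk, and the likelihood ratio for such a point obeys an exact identity that we control by truncation.

Several well studied models are close to ours.

- **Outliers.** Those of spiked matrices are described by Baik et al. (2005), Capitaine et al. (2009) and, for a general bulk, Bai and Yao (2012). Our formula for the accuracy of sample eigenvectors composes these known transitions.
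- **Detection.** Impossibility below the transition was proved for white noise by Onatski et al. (2013), for the GOE by Montanari et al. (2015), and in further models with tractable likelihoods by Perry et al. (2018) and Johnstone and Onatski (2020). For a general bulk, Dobriban (2017) found the best linear spectral statistic. We know of no earlier impossibility theorem covering all tests for a general bulk with unknown eigenvectors.
- **Rotationally invariant noise.** Estimation of a directly observed spike is studied by Barbier et al. (2022), Dudeja et al. (2024) and Chen et al. (2026).

Our **contribution** is as follows. Section 3 gives the exact minimax risk for any fixed rank and GOE perturbation. Section 4 proves undetectability below the transition for a general connected bulk, and deduces the sharp rank-one detection threshold under diffusion. Section 5 treats infinite samples in rank one. The lower bounds for (1.2) concern GOE perturbations, and therefore any class containing them. They make no claim about adjacency matrices. Proofs are in the supplementary material.

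## 2 Preliminaries

### 2.1 Notations

All limits are as $d\to\infty$. We write $\mu_{sc}$ for the semicircle law on $[-2,2]$, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. Positive constants $c,C$ do not depend on $d$.

The sample covariance is $\widehat{\boldsymbol\Sigma}=n^{-1}\sum_j\mathbf y_j\mathbf y_j^T$. Its $p=\min(d,n)$ largest eigenvalues are $\mu_1\ge\dots\ge\mu_p$, with eigenvectors $\hat{\mathbf v}_i$.

We write $P\lhd Q$ (contiguity) if $Q(E_d)\to0$ implies $P(E_d)\to0$. In that case the sum of the two error probabilities of any test stays bounded away from zero. Contiguity holds if the Kullback–Leibler divergence $D(P\|Q)$ is bounded, or if $dP/dQ$ is tight under $P$. It is preserved by Markov kernels and by mixing over a parameter with a fixed law.

### 2.2 Matrix Perturbation Model

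**Assumption 1.** $\mathbf L_0=\sum_{k=1}^r\theta_k\mathbf u_k\mathbf u_k^T$, where $\mathbf U=(\mathbf u_1,\dots,\mathbf u_r)$ has orthonormal columns. The rank $r$ and the nonzero reals $\theta_k$ are fixed. The $\theta_k$ may have either sign.

**Assumption 2 (Gaussian perturbation).** $\mathbf S_0$ is independent of the inputs and has density proportional to $\exp(-d\operatorname{tr}\mathbf S^2/4)$ on symmetric matrices.

We denote by $G_m$ the law of the unordered eigenvalues of an $m\times m$ corner of $\mathbf S_0$. Its density is
$$Z_m^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\;e^{-d\sum_i\lambda_i^2/4}.\tag{2.1}$$

### 2.3 Polynomial Filters and the Critical Sample Ratio

Let $f$ be a fixed nonconstant polynomial and put $g=f^2$. Let $H$ be the image of $\mu_{sc}$ under $g$. Its support is $[a,b]=g([-2,2])$. For this or any other compactly supported law $H$, define
$$\kappa(\omega)=\int\frac{t^2}{|\omega-t|^2}\,dH(t)\in(0,\infty],\qquad\omega\in\mathbb C.$$

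If $|\theta|>1$, a component of strength $\theta$ gives $\mathbf A$ an outlier near $\theta+1/\theta$. Put
$$\ell_\theta=g(\theta+1/\theta),\qquad \alpha_*(\theta)=\kappa(\ell_\theta).$$
For $|\theta|\le1$ put $\alpha_*(\theta)=\infty$.

We call $\theta$ *folded* if $|\theta|>1$ and $\ell_\theta\in[a,b]$. The function $g$ is Lipschitz on $[-2,2]$, and $\int|\xi-\xi_0|^{-2}d\mu_{sc}(\xi)=\infty$ for every $\xi_0\in[-2,2]$. Hence
$$\kappa=\infty\quad\text{on }[a,b]\setminus\{0\}.\tag{2.2}$$

Given a sample ratio $\alpha$, define
$$q_\alpha(\theta)=(1-\theta^{-2})\,\frac{\alpha-\alpha_*(\theta)}{\alpha+\int\frac{t}{\ell_\theta-t}\,dH(t)}\quad\text{if }\alpha>\alpha_*(\theta),\tag{2.3}$$
and $q_\alpha(\theta)=0$ otherwise. We use (2.3) only when $\ell_\theta\ne0$. The denominator is then positive. This is clear for $\ell_\theta>b$, and for $\ell_\theta<a$ it follows from $\int t/(t-\ell_\theta)\,dH\le\alpha_*(\theta)$.

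**Example 1.** For $f(x)=x$ and $|\theta|>1$,
$$\alpha_*(\theta)=\frac{2}{\theta^2(\theta^2-1)},\qquad q_\alpha(\theta)=\frac{\big(\alpha\theta^2(\theta^2-1)-2\big)_+}{\theta^2(\alpha\theta^2+1)}.$$

## 3 Exact Risk of Principal Subspace Estimation

An unknown filter may send a component to either end of the spectrum. We therefore select eigenvalues by how isolated they are.

**Algorithm 1: PCA on isolated eigenvalues**

1. For $i\le p$, let $I_i$ be the distance from $\mu_i$ to its $r$th nearest neighbour among the other $\mu_j$.
2. Output the projection $\widehat{\mathbf P}$ onto the $r$ vectors $\hat{\mathbf v}_i$ with the largest $I_i$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $n/d\to\alpha\in(0,\infty)$, and suppose $\ell_{\theta_k}\neq0$ whenever $|\theta_k|>1$. Then*
$$\lim_{d\to\infty}\ \inf_{\widehat{\mathbf P}}\ \sup_{\mathbf U}\ \mathbb E\|\widehat{\mathbf P}-\mathbf U\mathbf U^T\|_F^2=2\sum_{k=1}^r\big(1-q_\alpha(\theta_k)\big).$$
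*The infimum is over all estimators that are rank-$r$ orthogonal projections, including those that know $f$ and the $\theta_k$. Algorithm 1 attains this limit. It has the same guarantee when $\sqrt d\,\mathbf S_0$ has independent (up to symmetry), uniformly subgaussian entries with the first two moments of the GOE.*

**Remark 1.** The GOE is thus least favourable among these subgaussian perturbations, and ignorance of the filter costs nothing. For $f(x)=x+\sigma$, as $|\theta|\to\infty$,
$$1-q_\alpha(\theta)\sim\theta^{-2}\Big(1+\frac{1+\sigma^2}{\alpha}\Big).$$
The squared subspace bound of Zhou et al. (2021), with $\|\mathbf S_0\|_{op}\approx2$ as the noise level, has order $\theta^{-2}(|\sigma|+2)^2\max(1,1/\alpha)$ per component. So the floor they observed binds every estimator, although the intercept $\sigma$ does not contribute to it.

## 4 Rank Detection

A component that cannot be estimated might still be detected from the joint behaviour of all $p$ eigenvalues. This section rules that out.

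### 4.1 Spiked Covariance Models with a General Bulk

**Theorem 4.1.** *Let $n/d\to\alpha\in(0,\infty)$. Let $\mathbf T_0,\mathbf T_1$ be deterministic $d\times d$ covariance matrices whose spectral distributions converge weakly to a law $H$, and suppose*
$$\sum_i|\lambda_i(\mathbf T_1)-\lambda_i(\mathbf T_0)|=O(1).$$
*Assume that all their eigenvalues lie in a fixed compact interval $K\subset(0,\infty)$ on which $\kappa>\alpha$. Let $Q_j$ be the law of $n$ samples from $\mathcal N(0,\mathbf O\mathbf T_j\mathbf O^T)$, where $\mathbf O$ is a single unobserved Haar orthogonal matrix. Then*
$$D(Q_1\|Q_0)+D(Q_0\|Q_1)=O(1).$$

**Remark 2.** The condition on $K$ says that the limiting sample spectrum is one interval and that every spike is strictly subcritical. For $H=\delta_1$ it reads $|x-1|<\alpha^{-1/2}$ on $K$, the range found by Onatski et al. (2013). The threshold cannot be moved: a spike $x>0$ outside the support of $H$ with $\kappa(x)<\alpha$ produces a sample outlier (Bai and Yao, 2012).

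The law of the sample eigenvalues does not depend on the population eigenvectors. This gives a consequence for arbitrary perturbations.

**Corollary 4.2.** *Let $n/d\to\alpha\in(0,\infty)$, and let $\mathbf S_0,\mathbf L_0$ be deterministic with $\|\mathbf S_0\|_{op}+\|\mathbf L_0\|_*=O(1)$. Suppose the spectral distribution of $g(\mathbf S_0)$ converges to $H$, and that $g(\mathbf S_0)$ and $g(\mathbf S_0+\mathbf L_0)$ have their spectra in an interval $K$ as in Theorem 4.1. Then no test based on the eigenvalues of $\widehat{\boldsymbol\Sigma}$ consistently distinguishes $\mathbf A=\mathbf S_0$ from $\mathbf A=\mathbf S_0+\mathbf L_0$.*

Indeed, Lidskii's inequality bounds the $\ell_1$ distance between the spectra of the two choices of $\mathbf A$ by $\|\mathbf L_0\|_*$. Applying $g$ multiplies this distance by at most a constant, and sorting does not increase it.

### 4.2 Application to Diffused Signals

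Let $P_0$ be the law of the data when $\mathbf L_0=0$. Let $P_\theta$ be their law when $\mathbf L_0=\theta\mathbf u\mathbf u^T$ with $\mathbf u$ uniform on the sphere.

**Theorem 4.3.** *Let Assumption 2 hold and $n/d\to\alpha\in(0,\infty)$. Fix $\theta$ with $|\theta|\ne1$, and with $\ell_\theta\neq0$ if $|\theta|>1$.*

1. *If $\alpha>\alpha_*(\theta)$, the statistic $\max_iI_i$ of Algorithm 1 with $r=1$ tends to zero in probability under $P_0$. Under the alternative it is bounded away from zero with probability tending to one, uniformly in $\mathbf u$.*
2. *If $\alpha<\alpha_*(\theta)$, then $P_\theta\lhd P_0$. No test is consistent, even if it knows $f$ and $\theta$.*

**Remark 3.** The filter may vanish inside the bulk. For $\mathbf y=\mathbf A\mathbf x$ and $|\theta|>1$, both detection and nontrivial estimation begin at $n=2d/(\theta^2(\theta^2-1))$ signals.

## 5 Principal Components under Folding Filters

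By (2.2), a folded component with $\ell_\theta\ne0$ has $\alpha_*=\infty$. One might still hope to find it when $n\gg d$. Its eigenvector is exactly an eigenvector of $f(\mathbf A)^2$, and GOE spectra are very rigid (Chhaibi and Najnudel, 2018). The following result shows why this fails.

**Proposition 5.1.** *Let $J\subset(-2,2)$ be a fixed compact interval of positive length. Let $\lambda'\sim G_{d-1}$, and let $x$ be independent and uniform on $J$. Then the law of the unordered set $\lambda'\cup\{x\}$ is contiguous with respect to $G_d$. Moreover, for each $\varepsilon>0$, any list of at most $d^{1/2-\varepsilon}$ points chosen after seeing this set contains $x$ with probability $o(1)$.*

**Theorem 5.2.** *Let Assumption 2 hold, let $r=1$, and let $\Theta$ be an interval of positive length consisting of folded values. Allow tests $\phi$ and unit-vector estimators $\hat{\mathbf u}$ to use $f$ and the exact matrix $f(\mathbf A)^2$. Then*
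$$\liminf_{d\to\infty}\ \inf_\phi\Big[\mathbb P_0(\phi=1)+\sup_{\theta\in\Theta,\,\mathbf u}\mathbb P_{\theta,\mathbf u}(\phi=0)\Big]>0,$$
$$\lim_{d\to\infty}\ \sup_{\hat{\mathbf u}}\ \inf_{\theta\in\Theta,\,\mathbf u}\mathbb E\langle\hat{\mathbf u},\mathbf u\rangle^2=0.$$
*In particular, both conclusions hold for every sample size $n=n(d)$.*

**Remark 4.** Zhou et al. (2021) justify their semidefiniteness assumption with the filter $f(x)=x+x^2/|\theta_0|$ and a negative eigenvalue $\theta_0$. For $\theta_0<-1$ we have $f(\theta_0+1/\theta_0)=|\theta_0|^{-1}+|\theta_0|^{-3}\in(0,2)$. So all $\theta$ near $\theta_0$ are folded, and Theorem 5.2 turns their example into an impossibility theorem.

The sign of $\theta$ is not the obstruction, since by Theorem 3.1 negative components are recovered whenever $\alpha>\alpha_*(\theta)$. What matters is separation from the image of the bulk, which the low-pass assumptions of this literature are designed to provide (Ramakrishna et al., 2020).

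## 6 Conclusion

For a GOE perturbation and proportionally many signals, one explicit ratio decides whether a component can be estimated and, in rank one, whether it can be detected. A folded rank-one component of unknown strength stays hidden at every sample size. Theorem 4.1 also applies outside the diffusion model, to PCA with correlated noise.

We have not treated detection at $\alpha=\alpha_*$ or $|\theta|=1$, detection of one component in the presence of others, or the optimal power below the threshold. Our lower bounds use orthogonal invariance. Methods that exploit discrete edges or discrete labels may do better on particular graph models.

# Supplementary Material

## A Known Facts on Sample Covariance Matrices

Let $\mathbf T$ be a deterministic covariance matrix of bounded norm whose spectral distribution tends to $H$, with $H(\{0\})=0$. Let $\mathbf X$ be a $d\times n$ standard Gaussian matrix with $n/d\to\alpha$, and let $\widehat{\boldsymbol\Sigma}=\mathbf T^{1/2}\mathbf X\mathbf X^T\mathbf T^{1/2}/n$. Put
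$$\psi(\omega)=\omega+\frac1\alpha\int\frac{t\omega}{\omega-t}\,dH(t).$$
Then $\operatorname{Im}\psi(\omega)=(1-\kappa(\omega)/\alpha)\operatorname{Im}\omega$. On the real line outside $\operatorname{supp}H$ we have $\psi'=1-\kappa/\alpha$.

**(F1)** (Silverstein and Choi, 1995.) Write the Stieltjes transform of the limiting spectral law of $\mathbf X^T\mathbf T\mathbf X/n$ as $-1/\omega(z)$. Then $\psi(\omega(z))=z$. The function $\omega$ extends continuously from the upper half-plane to $(0,\infty)$, with nonzero values, and the law has density $\operatorname{Im}\omega/(\pi|\omega|^2)$ there. A point $E>0$ is outside the support exactly when $E=\psi(x)$ for a real $x\notin\operatorname{supp}H$ with $\kappa(x)<\alpha$. In that case $\omega(E)=x$.

By the formula for $\operatorname{Im}\psi$ and Fatou's lemma, $\kappa(\omega(E))\le\alpha$ for all $E>0$, with equality if $\omega(E)$ is not real.

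**(F2)** (Rubio and Mestre, 2011.) For deterministic unit vectors $\mathbf u$ and fixed nonreal $z$, in probability,
$$\mathbf u^T(\widehat{\boldsymbol\Sigma}-z)^{-1}\mathbf u-\frac{\omega(z)}{z}\,\mathbf u^T(\mathbf T-\omega(z))^{-1}\mathbf u\to0.$$

**(F3)** (Bai and Silverstein, 1998, 1999.) If all eigenvalues of $\mathbf T$ approach $\operatorname{supp}H$, then all of $\mu_1,\dots,\mu_p$ approach the support of their limiting empirical law.

**(F4)** (Knowles and Yin, 2017, Definition 2.7 and Theorem 3.12.) Form the law in (F1) from $n/d$ and the spectral distribution of $\mathbf T$ itself. Assume the following, uniformly in $d$:

- $\alpha\ne1$, and the spectrum of $\mathbf T$ is bounded away from zero;
- the support in $(0,\infty)$ is one interval $[E_-,E_+]$, with $E_-\ge c$ and $E_+-E_-\ge c$;
- the points $\omega(E_\pm)$ are at distance at least $c$ from the spectrum of $\mathbf T$;
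- the density is bounded below away from $E_\pm$.

Then, with probability at least $1-d^{-10}$, every $\mu_i$ is within $d^{-1/2}$ of the corresponding quantile.

## B Proof of Theorem 3.1

**Step 1: spectral measures.** We use the isotropic semicircle law (Knowles and Yin, 2013) and the Woodbury formula. They show that $\mathbf u_k^T(\mathbf A-z)^{-1}\mathbf u_k\to m/(1+\theta_km)$ in probability, uniformly in $\mathbf U$, where $m(z)=\int(t-z)^{-1}d\mu_{sc}$. This also holds for the subgaussian perturbations in the statement.

The limit is the Stieltjes transform of a probability measure. It has a density on $[-2,2]$ and, if $|\theta_k|>1$, an atom of mass $1-\theta_k^{-2}$ at $\theta_k+1/\theta_k$. Let $\sigma_k$ be its image under $g$.

Condition on $\mathbf A$ and apply (F2). The spectral measure of $\widehat{\boldsymbol\Sigma}$ in the direction $\mathbf u_k$ converges weakly, in probability, to the measure $\nu_k$ with transform
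$$s_k(z)=\frac{\omega(z)}z\int\frac{d\sigma_k(t)}{t-\omega(z)}.$$

**Step 2: atoms.** Let $E>0$. By (F1) and (2.2), $\omega(E)\notin[a,b]$. So $s_k(E+i\eta)$ stays bounded as $\eta\downarrow0$, unless $|\theta_k|>1$ and $\omega(E)=\ell:=\ell_{\theta_k}$.

In that exceptional case $\kappa(\ell)\le\alpha$, $E=\psi(\ell)$, and $\eta/|\omega(E+i\eta)-\ell|\to\psi'(\ell)$. Therefore
$$\nu_k(\{E\})=\lim_{\eta\downarrow0}\eta\,|s_k(E+i\eta)|=(1-\theta_k^{-2})\frac{\ell\psi'(\ell)}{\psi(\ell)}=q_\alpha(\theta_k).$$
Conversely, if $\alpha>\alpha_*(\theta_k)$, then (F1) shows that this atom is present and lies outside the limiting support.

If $\alpha\ge1$, there is no atom at zero. Indeed $\psi<0$ on $(-\infty,0)$, so $\omega(-\eta)\to0$ from below as $\eta\downarrow0$. Hence
$$\nu_k(\{0\})=\lim_{\eta\downarrow0}\int\frac{|\omega(-\eta)|}{t+|\omega(-\eta)|}\,d\sigma_k(t)=\sigma_k(\{0\})=0.$$

If $\alpha<1$, then for some $c>0$ more than $(1+c)n$ eigenvalues of $g(\mathbf A)$ exceed $c$. So $\mu_p$ is bounded away from zero with probability tending to one.

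**Step 3: upper bound.** By (F1), the limiting support of the $\mu_i$ is an interval $[E_-,E_+]$. At most $r$ eigenvalues of $g(\mathbf A)$ fail to approach $[a,b]$. Replace them by points of $[a,b]$ and apply (F3). By Weyl's inequalities, restoring an eigenvalue above $b$ creates at most one upper outlier, and restoring one below $a$ creates at most one lower outlier.

Thus, for each $\varepsilon>0$, with probability tending to one at most $r$ of the $\mu_i$ are farther than $\varepsilon$ from $[E_-,E_+]$. All the others have $I_i\le3\varepsilon$. An eigenvalue at distance more than $5\varepsilon$ has $I_i>4\varepsilon$, so it is selected.

Taking $\varepsilon$ small, Steps 1 and 2 give $\mathbf u_k^T\widehat{\mathbf P}\mathbf u_k\ge q_\alpha(\theta_k)-o_P(1)$. The upper bound follows from
$$\|\widehat{\mathbf P}-\mathbf U\mathbf U^T\|_F^2=2r-2\sum_k\mathbf u_k^T\widehat{\mathbf P}\mathbf u_k.$$

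**Step 4: lower bound.** We use the classical invariance argument; compare Barbier et al. (2022, Section 7.6). Give $\mathbf U$ the Haar prior, and let $\boldsymbol\Pi_k$ be the posterior mean of $\mathbf u_k\mathbf u_k^T$. Under Assumption 2 it is an orthogonally equivariant function of the sufficient statistic $\widehat{\boldsymbol\Sigma}$. It therefore commutes with every orthogonal matrix that commutes with $\widehat{\boldsymbol\Sigma}$. So each $\hat{\mathbf v}_i$ is an eigenvector of $\boldsymbol\Pi_k$, and $\boldsymbol\Pi_k$ is scalar on $\ker\widehat{\boldsymbol\Sigma}$.

For any rank-$r$ projection $\widehat{\mathbf P}$, the kernel contributes $o(1)$ to $\mathbb E\operatorname{tr}(\widehat{\mathbf P}\boldsymbol\Pi_k)$. For $\alpha<1$ this holds because the scalar is at most $1/(d-n)$. For $\alpha\ge1$ it holds because $\nu_k(\{0\})=0$. By Jensen's inequality,
$$\mathbb E\,\mathbf u_k^T\widehat{\mathbf P}\mathbf u_k\le\mathbb E\max_{|S|\le r}\sum_{i\in S}\langle\hat{\mathbf v}_i,\mathbf u_k\rangle^2+o(1).$$

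Cover the range of the $\mu_i$ by finitely many disjoint intervals whose endpoints are not atoms and whose non-atomic $\nu_k$-mass is at most $\varepsilon$ each. Any $r$ eigenvalues lie in at most $r$ of them. By Steps 1 and 2 the right side is at most $q_\alpha(\theta_k)+r\varepsilon+o(1)$. Sum over $k$ and let $\varepsilon\to0$. ∎

## C Proof of Theorem 4.1

The function $\kappa$ is lower semicontinuous, so $\min_K\kappa>\alpha$. Discarding samples cannot increase the divergence. We may therefore increase $\alpha$ slightly and assume $\alpha\ne1$.

**Lemma C.1.** *For $\mathbf T=\mathbf T_0$ or $\mathbf T_1$, with probability at least $1-d^{-10}$,*
$$|\sqrt{\mu_k}-\sqrt{\mu_l}|\le C(|k-l|/d)^{2/3}+Cd^{-1/2}\qquad(k,l\le p).$$
*The same holds for $\mathbf T-h\mathbf I$, uniformly in $0\le h\le\tau$, for some fixed $\tau>0$.*

*Proof.* Define $\kappa_d,\psi_d,\omega_d$ from $\alpha_d=n/d$ and the spectral distribution of $\mathbf T$.

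We have $\kappa(x+iy)\uparrow\kappa(x)$ as $y\downarrow0$. By compactness there is $\varepsilon>0$ such that $\kappa(x+i\varepsilon)>\alpha+\varepsilon$ whenever $\operatorname{dist}(x,K)\le\varepsilon$. Weak convergence and monotonicity in $y$ then give, for large $d$,
$$\kappa_d>\alpha_d\quad\text{on }R=\{x+iy:\operatorname{dist}(x,K)\le\varepsilon,\ 0\le y\le\varepsilon\}.$$

On each side of $K$, the function $\kappa_d$ is strictly monotone along the real line. So $\kappa_d=\alpha_d$ has exactly two real solutions $\omega_\pm$. They are bounded and lie outside $R$. By (F1), the support is the interval with endpoints $E_\pm=\psi_d(\omega_\pm)$. Comparison with the white case gives $E_-\ge(1-\alpha_d^{-1/2})^2\min K$. Also $E_+-E_-\ge c$, because the limiting law has a density.

For $E\in[E_-,E_+]$, write $\omega_d(E)=x+iy$. This point satisfies $\kappa_d=\alpha_d$, so it is bounded and lies outside $R$. We claim that $|E-E_\pm|\le Cy^2$ for one choice of sign.

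This is trivial if $y>\varepsilon$. Otherwise $\operatorname{dist}(x,K)>\varepsilon$, and so $|\kappa_d(x)-\alpha_d|\le Cy^2$. On bounded sets on either side of $K$ we have $|\kappa_d'|\ge c$. Hence $|x-\omega_\pm|\le Cy^2$ for one sign. Since $\psi_d'(\omega_\pm)=0$, the claim follows from Taylor's formula.

The density is therefore at least $c\sqrt{\min(E-E_-,E_+-E)}$. So (F4) applies, and the quantile function is Hölder continuous with exponent $2/3$. This proves the bound.

Shifting $\mathbf T$, $K$ and the argument of $\kappa$ by $-h$ multiplies $\kappa$ by at least $(1-h/\min K)^2$. For small $\tau$, the same rectangle, shifted, works for all $h\le\tau$. ∎

**Step 1: a Brownian component.** Take $\mathbf T_0,\mathbf T_1$ diagonal with sorted entries. Let $\mathbf B$ be a $d\times n$ standard Brownian motion, and put
$$\mathbf Y_j(s)=\mathbf O(\mathbf T_j-\tau\mathbf I)^{1/2}\mathbf X+\mathbf B(s),\qquad0\le s\le\tau.$$
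This has the law of $\mathbf O(\mathbf T_j-(\tau-s)\mathbf I)^{1/2}\mathbf X$. It is invariant under left and right rotations, and $\mathbf Y_j(\tau)\sim Q_j$.

Its $p$ singular values solve
$$\mathrm d\sigma_k=\mathrm d\beta_k+\Big[\frac{|n-d|}{2\sigma_k}+\frac12\sum_{l\ne k}\Big(\frac1{\sigma_k-\sigma_l}+\frac1{\sigma_k+\sigma_l}\Big)\Big]\mathrm ds,$$
where the $\beta_k$ are independent Brownian motions. This system has a unique strong solution, whose coordinates stay positive and distinct (Bru, 1989; Graczyk and Małecki, 2013).

Let $\sigma$ and $\sigma'$ be the solutions started from the singular values of $\mathbf Y_1(0)$ and $\mathbf Y_0(0)$, driven by the *same* $\beta$. This type of coupling is due to Bourgade et al. (2016). Put $\delta=\sigma-\sigma'$. By Mirsky's inequality,
$$\|\delta(0)\|_1\le\|\mathbf Y_1(0)-\mathbf Y_0(0)\|_*\le C\|\mathbf X\|_{op}=:\Lambda,\qquad\mathbb E\Lambda^4\le Cd^2.$$

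**Step 2: dissipation.** Subtracting the two equations gives
$$\dot\delta_k=-\frac{|n-d|}{2\sigma_k\sigma_k'}\delta_k-\frac12\sum_{l\ne k}\Big[\frac{\delta_k-\delta_l}{(\sigma_k-\sigma_l)(\sigma'_k-\sigma'_l)}+\frac{\delta_k+\delta_l}{(\sigma_k+\sigma_l)(\sigma'_k+\sigma'_l)}\Big].$$
The denominators in the sum are positive and symmetric in $k,l$. Multiplying by $\operatorname{sgn}\delta_k$ and summing shows that $\|\delta(s)\|_1\le\Lambda$ for all $s$. Multiplying by $2\delta_k$ and summing gives
$$-\frac{\mathrm d}{\mathrm ds}\|\delta\|_2^2\ge\sum_{k<l}\frac{(\delta_k-\delta_l)^2}{(\sigma_k-\sigma_l)(\sigma'_k-\sigma'_l)}.\tag{C.1}$$

**Step 3: decay.** We use Nash's method, as Erdős and Yau (2015) did for Dyson's equation. For an integer $1\le N\le\sqrt d$, split $\{1,\dots,p\}$ into $N$ consecutive blocks, each of size comparable to $d/N$.

Fix $s$. By Lemma C.1, outside an event of probability $2d^{-10}$, both $\sigma$ and $\sigma'$ vary by at most $C\sqrt d\,N^{-2/3}$ on every block. For a block $B$,
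$$\sum_{k<l,\ k,l\in B}(\delta_k-\delta_l)^2=|B|\Big(\sum_{k\in B}\delta_k^2-\frac1{|B|}\Big(\sum_{k\in B}\delta_k\Big)^2\Big).$$
So outside that event the right side of (C.1) is at least $cN^{1/3}(\|\delta\|_2^2-CN\Lambda^2/d)$. It is always nonnegative.

Let $e(s)=\mathbb E\|\delta(s)\|_2^2$. This function is absolutely continuous, nonincreasing, and at most $Cd$. The exceptional event contributes $o(1)$ to it, because $\|\delta\|_2\le\Lambda$. Thus, for almost every $s$ and all $N\le\sqrt d$,
$$e'(s)\le-cN^{1/3}\big(e(s)-C_1N\big).$$

When $e(s)\ge2C_1$, choose $N=\lfloor\min(e(s)/(2C_1),\sqrt d)\rfloor$. Since $e(s)\le Cd$, we have $N\ge c\sqrt{e(s)}$. It follows that $e'\le-ce^{7/6}$ whenever $e\ge2C_1$. Hence $e(s)\le C(1+s^{-6})$, and in particular $e(\tau/2)=O(1)$.

**Step 4: from transport to divergence.** Attach the same independent Haar left and right singular vectors to $\sigma(\tau/2)$ and to $\sigma'(\tau/2)$. This couples the laws of $\mathbf Y_1(\tau/2)$ and $\mathbf Y_0(\tau/2)$ with mean squared Frobenius distance $e(\tau/2)$.

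The laws $Q_j$ arise by adding independent Gaussian noise of variance $\tau/2$ per entry. By joint convexity of the divergence, both $D(Q_1\|Q_0)$ and $D(Q_0\|Q_1)$ are at most $e(\tau/2)/\tau=O(1)$. ∎

## D Proof of Proposition 5.1

We use two known facts about $G_m$, for $m\in\{d-1,d-2\}$. Rescaling from the usual normalization changes the centerings by only $O(1)$.

**(F5)** (Bai and Yao, 2005.) If $\varphi$ is analytic near $[-2,2]$, then $\sum_j\varphi(\lambda_j)-d\int\varphi\,d\mu_{sc}=O_P(1)$.

**(F6)** (Bourgade et al., 2022, Theorem 1.1.) Put
$$S(z)=\sum_j\frac1{z-\lambda_j},\qquad s(z)=\int\frac{d\mu_{sc}(t)}{z-t},\qquad\Delta(z)=S(z)-d\,s(z).$$
For fixed $q$, we have $\|\Delta(z)\|_{L^q}\le C/\operatorname{Im}z$. This is uniform for $\operatorname{Re}z$ in a compact subset of $(-2,2)$ and $0<\operatorname{Im}z\le2\eta_0$, where $\eta_0>0$ is a small constant.

Let $\eta_k=\eta_0e^{-k}$, and let $k_d$ be the largest $k$ with $\eta_k\ge1/d$. For $x\in J$ and a configuration $\lambda$, define
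$$\varphi_k(t)=\log\frac{|x+i\eta_k-t|}{|x+i\eta_0-t|},\qquad X_k(x;\lambda)=\sum_j\varphi_k(\lambda_j)-d\int\varphi_k\,d\mu_{sc}.$$

**Lemma D.1.** *Under $G_{d-1}$ and $G_{d-2}$, $\mathbb EX_k^4\le Ck^2$ for all $x\in J$ and $1\le k\le k_d$.*

*Proof.* We have $X_k=\int_{\eta_k}^{\eta_0}\operatorname{Im}\Delta(x+it)\,dt$. Let $z=x+it$ with $t$ in this range, and let $F=X_k^3$. Integrate by parts in (2.1) along the vector field with components $(z-\lambda_j)^{-1}$. This gives the loop equation
$$\mathbb E\big[F\,(S^2-S'-dzS+dm)\big]+2\,\mathbb E\sum_j\frac{\partial_jF}{z-\lambda_j}=0.$$
Substituting $S=ds+\Delta$ and using $s^2-zs+1=0$ yields
$$(z-2s)\,\mathbb E[F\Delta]=\mathbb E\Big[F\Big(m-d+\frac{\Delta^2-S'}d\Big)\Big]+\frac6d\,\mathbb E\Big[X_k^2\sum_j\frac{\varphi_k'(\lambda_j)}{z-\lambda_j}\Big].\tag{D.1}$$
Here $|z-2s|=|z^2-4|^{1/2}\ge c$.

By (F6) and Cauchy's formula, $\|\Delta'\|_{L^4}\le C/t^2$. Since $s'$ is bounded, the factor multiplying $F$ on the right of (D.1) has $L^4$ norm at most $C(1+1/(dt^2))$.

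The last sum in (D.1) is a linear combination, with coefficients $\pm1/2$, of
$$R(v)=\sum_j\frac1{(v-\lambda_j)(z-\lambda_j)}=\frac{S(v)-S(z)}{z-v},\qquad v\in\{x\pm i\eta_k,\ x\pm i\eta_0\}.$$
At $z$ and at all these points, $\|S\|_{L^2}\le Cd$. So $\|R(v)\|_{L^2}\le Cd/t$ when $|z-v|\ge t/2$. Otherwise $\operatorname{Im}v$ is comparable to $t$. The same bound then follows from the Cauchy–Schwarz inequality and the identity $\sum_j|z-\lambda_j|^{-2}=|\operatorname{Im}S(z)|/t$.

Apply Hölder's inequality in (D.1) and integrate over $t$. Since $\eta_k\ge1/d$,
$$\|X_k\|_{L^4}^4\le C\|X_k\|_{L^4}^3+Ck\|X_k\|_{L^4}^2,$$
which proves the lemma. ∎

**Step 1: the likelihood ratio.** By (2.1), the density of $\lambda'\cup\{x\}$ with respect to $G_d$ is $\mathcal L=\sum_{i\le d}w_i$, where
$$w_i=\frac{Z_d}{d\,Z_{d-1}}\cdot\frac{\mathbf 1_J(\lambda_i)}{|J|}\cdot\frac{e^{d\lambda_i^2/4}}{\prod_{j\ne i}|\lambda_i-\lambda_j|}.$$
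Given the set, the $i$th point is the inserted one with probability $w_i/\mathcal L$. Mehta's integral and Stirling's formula give
$$\frac{Z_m}{Z_{m-1}}=2\sqrt2\,(2/d)^{m/2}\,\Gamma(1+m/2)\asymp\sqrt d\,e^{-d/2}\qquad(m=d,\,d-1).\tag{D.2}$$
From now on we work under the law of $(\lambda',x)$. Write $\mathcal L=w_*+\mathcal L'$, where $w_*$ is the weight of $x$.

**Step 2: the inserted point has small weight.** On $[-2,2]$ we have $\int\log|x-t|\,d\mu_{sc}(t)=x^2/4-1/2$. So (D.2) gives $w_*\le Cd^{-1/2}e^{-V}$, where
$$V=\sum_j\log|x-\lambda_j'|-d\int\log|x-t|\,d\mu_{sc}(t).$$
Put $\eta=\eta_{k_d}$. By (F5), applied at the scale $\eta_0$,
$$V\ge X_{k_d}(x;\lambda')-\sum_j\log\frac{|x+i\eta-\lambda'_j|}{|x-\lambda'_j|}-O_P(1).$$
The sum is nonnegative. Its mean over $x$ is at most $\pi d\eta/|J|=O(1)$, because $\int_{\mathbb R}\log(|y+i\eta|/|y|)\,dy=\pi\eta$. With Lemma D.1 this gives
$$w_*\le d^{-1/2}\exp\big(O_P(\sqrt{\log d})\big).\tag{D.3}$$

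**Step 3: the other weights are tight.** The product in $w_i$ cancels the factors of (2.1) that involve $\lambda_i'$. Hence, for any event $\mathcal G$ determined by $(x,\lambda')$,
$$\mathbb E[\mathcal L';\mathcal G]=\frac{c_d}{|J|^2}\iint_{J^2}\frac{\mathbb P_{\lambda''\sim G_{d-2}}\big((x,\lambda''\cup\{y\})\in\mathcal G\big)}{|x-y|}\,dx\,dy.\tag{D.4}$$
Here $c_d=\frac{d-1}{d}Z_dZ_{d-2}/Z_{d-1}^2$, which is bounded by (D.2).

Without a restriction this integral diverges. We truncate scale by scale, as in the theory of multiplicative chaos (Berestycki, 2017). Fix $k_0\ge4$ and $\varepsilon\in(0,1)$. Let $\mathcal G$ be the event that
$$\min_j|x-\lambda_j'|\ge\varepsilon/d\qquad\text{and}\qquad X_k(x;\lambda')\ge-k/2\ \text{ for }k_0\le k\le k_d.$$
By Lemma D.1 and the uniformity of $x$, we have $\mathbb P(\mathcal G^c)\le C\varepsilon+C/k_0$.

Suppose $\eta_{k+1}<|x-y|\le\eta_k$ with $k_0\le k\le k_d$. Then $\varphi_k(y)\le1-k$. So $\mathcal G$ forces $X_k(x;\lambda'')\ge k/2-1$, which has probability at most $C/k^2$. This range of $|x-y|$ therefore contributes at most $C/k^2$ to (D.4).

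The range $|x-y|>\eta_{k_0}$ contributes at most $Ck_0$. The range $\varepsilon/d\le|x-y|\le\eta_{k_d+1}$ contributes at most $C\log(1/\varepsilon)$. Smaller distances are excluded by $\mathcal G$.

Thus $\mathbb E[\mathcal L';\mathcal G]$ is bounded uniformly in $d$. Since $\mathbb P(\mathcal G^c)$ can be made arbitrarily small, $\mathcal L'$ is tight. By (D.3), $\mathcal L$ is tight too, which proves contiguity.

**Step 4: lists.** As $\mathcal L$ is a likelihood ratio, $\mathbb P(\mathcal L\le t)\le t$. By (D.3), $w_*/\mathcal L\le d^{-1/2+\varepsilon/2}$ with probability tending to one. In any list of $d^{1/2-\varepsilon}$ points, those whose posterior probability is this small have total posterior probability at most $d^{-\varepsilon/2}$. ∎

## E Proofs of Theorems 4.3 and 5.2

Replacing $\mathbf A$ by $-\mathbf A$ and $f(x)$ by $f(-x)$, we may assume $\theta>0$. When $\mathbf u$ is uniform, $\mathbf A$ has Haar eigenvectors independent of its eigenvalues. So the law of the data is the image of the law of the spectrum under a fixed Markov kernel.

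**Lemma E.1.** *Let $\theta>1$ and $\rho=\theta+1/\theta$. Let $\lambda_1>\dots>\lambda_d$ be the eigenvalues of $\theta\mathbf u\mathbf u^T+\mathbf S_0$. The law of $(\lambda_1,\{\lambda_2,\dots,\lambda_d\})$ is contiguous with respect to $\mathcal N(\rho,1/d)\otimes G_{d-1}$.*

*Proof.* Let $\mathbf v_i$ be the eigenvectors and $\pi_i=\langle\mathbf u,\mathbf v_i\rangle^2$. The joint density of the eigenvalues and $(\pi_i)_{i\ge2}$ is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac d4\sum_i\lambda_i^2+\frac{d\theta}2\sum_i\lambda_i\pi_i\Big)\prod_{i\ge1}\pi_i^{-1/2}.$$
Substitute $\xi_i=d\theta(\lambda_1-\lambda_i)\pi_i$ for $i\ge2$. Take as reference law the product of $\mathcal N(\rho,1/d)$, $G_{d-1}$, and independent $\chi_1^2$ laws for the $\xi_i$. On $\{\lambda_1>\lambda_2,\ \pi_1>0\}$, the log-likelihood ratio is a constant plus
$$\Phi-\tfrac12\log\pi_1+\tfrac d2(\lambda_1-\rho)^2,\qquad\Phi=-\frac d4\lambda_1^2+\frac{d\theta}2\lambda_1+\frac12\sum_{i\ge2}\log(\lambda_1-\lambda_i).$$

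Let $\phi(y)=-y^2/4+\theta y/2+\frac12\int\log(y-t)\,d\mu_{sc}(t)$. Then $\phi'(\rho)=0$, because $s(\rho)=1/\theta$. We claim that under both laws
$$\sqrt d(\lambda_1-\rho),\qquad\log\pi_1,\qquad\Phi-d\phi(\rho)\qquad\text{are }O_P(1).\tag{E.1}$$

Under the reference law the first claim is immediate, and $\pi_1\to1-\theta^{-2}$ by the law of large numbers. For the third, expand $\Phi$ to second order in $\lambda_1-\rho$, and apply (F5) to $\log(\rho-t)$ and $(\rho-t)^{-1}$.

Under the true law, let $\zeta\sim G_{d-1}$ be the spectrum of the compression of $\mathbf A$ to $\mathbf u^\perp$. The Schur complement formula gives
$$\lambda_1-\theta-h-\sum_j\frac{b_j^2}{\lambda_1-\zeta_j}=0,\qquad\frac1{\pi_1}=1+\sum_j\frac{b_j^2}{(\lambda_1-\zeta_j)^2},$$
where $h\sim\mathcal N(0,2/d)$ and the $b_j\sim\mathcal N(0,1/d)$ are independent of each other and of $\zeta$.

As a function of $\lambda_1>\max_j\zeta_j$, the left side of the first equation has slope at least one, and its value at $\rho$ is $O_P(d^{-1/2})$. This gives the first two claims. The third follows as before: $\lambda_2,\dots,\lambda_d$ interlace with $\zeta$, so the two linear statistics change by only $O_P(1)$.

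By (E.1), the log-likelihood ratio is $C_d+O_P(1)$ under both laws, for a single deterministic sequence $C_d$. The likelihood ratio has mean one under the reference law, so $C_d$ is bounded above. The ratio is therefore tight under the true law. ∎

**Proof of Theorem 4.3.** Part 1 follows from Steps 1–3 of Section B. Under the null there is no outlier. Under the alternative there is exactly one, and it tends to $\psi(\ell_\theta)\notin[E_-,E_+]$.

For part 2 with $\theta<1$, contiguity already holds for $\mathbf A$ itself (Montanari et al., 2015; Perry et al., 2018). So let $\theta>1$, and choose $J$ with $\min_Jg>0$. Let $\lambda'\sim G_{d-1}$, $y\sim\mathcal N(\rho,1/d)$ and $x\sim\mathrm{Unif}(J)$ be independent. Let $P'$ and $P''$ be the laws of the data when the spectrum of $\mathbf A$ is $\lambda'\cup\{y\}$ and $\lambda'\cup\{x\}$, respectively.

Lemma E.1 gives $P_\theta\lhd P'$, and Proposition 5.1 gives $P''\lhd P_0$. It remains to show $P'\lhd P''$.

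Condition on $(\lambda',y,x)$. With probability tending to one, the empirical law of $\lambda'$ is within $o(1)$ of $\mu_{sc}$, $\max_j|\lambda_j'|\le2+o(1)$, and $y=\rho+o(1)$. It suffices to bound the conditional divergence along every such sequence. Indeed, the bound is then uniform, and conditionally $P'(E)\le(C+\log2)/\log(1/P''(E))$ for every event $E$.

The two population spectra differ in one entry, but they may contain very small eigenvalues. Choose $0<\varepsilon<\min(\ell_\theta,\min_Jg)$, with $\varepsilon<a$ if $a>0$, and put
$$\kappa_\varepsilon(v)=\int_{t\ge\varepsilon}\frac{t^2}{(v-t)^2}\,dH(t).$$
By monotone convergence we may also require $\kappa_\varepsilon(\ell_\theta)>\alpha$.

As in (2.2), $\kappa_\varepsilon=\infty$ on $[\max(a,\varepsilon),b]$, and $\kappa_\varepsilon$ is monotone on each side of this interval. By lower semicontinuity, $\kappa_\varepsilon>\alpha$ on a compact interval $K\subset(0,\infty)$ whose interior contains both this interval and $\ell_\theta$.

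Now reveal the population eigenvectors whose eigenvalues are below $\varepsilon$. This can only increase the divergence. The projections of the data on these vectors have the same law in both models, and are conditionally independent of the rest.

On the orthogonal complement we have the two Haar mixtures of Theorem 4.1. Their sample ratio is $\alpha/H([\varepsilon,\infty))$, and their function $\kappa$ is $\kappa_\varepsilon/H([\varepsilon,\infty))$. So that theorem applies with the interval $K$, and the divergence is bounded. ∎

**Proof of Theorem 5.2.** For all but finitely many $\theta_0\in\Theta$, with $\rho_0=\theta_0+1/\theta_0$, we have $g'(\rho_0)\neq0$, and there is $x_0\in(-2,2)$ with $g(x_0)=g(\rho_0)$ and $g'(x_0)\ne0$. Fix such a $\theta_0$ in the interior of $\Theta$. There is a diffeomorphism $\iota$ from a compact neighbourhood of $\rho_0$ onto an interval $J\subset(-2,2)$ such that $g\circ\iota=g$.

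Let $\mathbf u$ be uniform, and let $\theta$ be uniform on a sufficiently short interval around $\theta_0$. Form $\widetilde{\mathbf A}$ from $\mathbf A$ by replacing $\lambda_1$ with $\iota(\lambda_1)$. On the event that $\iota(\lambda_1)$ is undefined, whose probability tends to zero, put $\widetilde{\mathbf A}=\mathbf A$. Always $f(\mathbf A)^2=g(\widetilde{\mathbf A})$.

The mixture over $\theta$ of $\mathcal N(\theta+1/\theta,1/d)$ has a bounded density. So Lemma E.1 gives
$$\operatorname{Law}\big(\{\lambda_2,\dots,\lambda_d\},\ \iota(\lambda_1)\big)\lhd G_{d-1}\otimes\mathrm{Unif}(J).\tag{E.2}$$
By Proposition 5.1, the law of $\widetilde{\mathbf A}$ is contiguous with respect to the GOE. Applying $g$ proves the testing claim.

For estimation, we may give the estimator $\widetilde{\mathbf A}$. As in Step 4 of Section B, $\mathbb E[\mathbf u\mathbf u^T\mid\widetilde{\mathbf A}]$ is diagonal in the eigenbasis of $\widetilde{\mathbf A}$. Let $i_*$ be the index of the replaced eigenvalue in the spectrum of $\widetilde{\mathbf A}$. Then
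$$\mathbb E\langle\hat{\mathbf u},\mathbf u\rangle^2\le\mathbb E\max_i\mathbb P(i_*=i\mid\widetilde{\mathbf A})+\mathbb E\max_{j\ge2}\langle\mathbf u,\mathbf v_j\rangle^2+o(1).$$

The eigenvectors of $\widetilde{\mathbf A}$ are independent of its eigenvalues and of $i_*$. So the first term is the best probability of identifying the inserted point from the spectrum. It tends to zero by (E.2) and Proposition 5.1.

The second term tends to zero because the limiting spectral measure of $\mathbf A$ in the direction $\mathbf u$ has no atom in $[-2,2]$. Finally, the infimum over $(\theta,\mathbf u)$ is at most the average under our prior. ∎
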